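# Valuable Tips That Carry No Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic market, side information cannot raise expected log wealth by more than the information it carries about the prices. Vovk and Watkins defined both quantities for individual sequences, as predictive information in Cover's game and in the log-loss game. We ask whether a signal that carries no information in their sense must be worthless. For perfectly mixable games with finitely many outcomes we prove a dichotomy: either the game is an affine image of the log-loss game, or there is a signal whose information stays bounded while its value grows linearly. In Cover's game the first alternative comprises only pure horse races and markets with a dominant stock. A signal with bounded information can even be worth almost $\ln N$ per day in a market of $N$ stocks, which is the most that any signal can be worth. Such signals must be fallible: if the signal is a function of the coming outcome, the largest value over $T$ days is of order $T/\ln T$. We find the constant in this rate up to a factor that tends to 1 with the number of outcomes.

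## 1 INTRODUCTION

Kelly [7] showed that side information raises the growth rate of a gambler's capital by exactly the mutual information between the side information and the winning horse. Barron and Cover [2] proved that in a general stock market the mutual information is an upper bound. Permuter et al. [11] extended both results to signals that arrive day by day. Mutual information is then replaced by directed information, the amount by which the signals reduce the optimal log loss in forecasting the prices. In particular, a tip that is useless to a forecaster is useless to an investor.

Vovk and Watkins [13] introduced a version of these quantities that needs no statistical assumptions. Their *predictive information* is the amount by which signals reduce the predictive complexity of an individual sequence of outcomes. In Cover's game it is the financial value of the signals. In the log-loss game it is the analog of directed information. This paper asks whether the second quantity still controls the first. As far as we know, the question has not been considered. (Vyugin and V'yugin [14] studied a different property of predictive information, its non-commutativity.)

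The closest earlier work concerns on-line Kolmogorov complexity (Chernov et al. [5]) and Muchnik's paradox [10] (see also [1]). Bauwens ([3], Theorem 1) constructed, for each $\epsilon>0$, a binary sequence in which the on-line complexities of the odd bits and of the even bits both exceed $1-\epsilon$ times the total complexity by a linear term. He does not discuss markets, but we can read each odd bit as the winning horse, the next bit as its odds, and let the signal name the winner. We obtain a market in which the value of a signal is linear and exceeds its information by any prescribed constant factor. This leaves open whether a signal with no information can have linear value. Our Theorem 3 shows that a signal of that kind cannot.

We prove that other signals can, and in every game that is not essentially the log-loss game (Section 3). This characterizes the logarithmic loss; a different characterization through side information, in the stochastic setting, is due to Jiao et al. [6]. In Section 4 we specialize to Cover's and the long-short games and show that the value can be almost maximal. In Section 5 we determine the value of infallible signals. The longer proofs are collected in Section 7.

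## 2 PREDICTIVE INFORMATION

We consider games $(\Omega,\Gamma,\lambda)$ in which the outcome space $\Omega$ has finitely many elements, $m\ge2$, and the action space $\Gamma$ is compact. The loss $\lambda(\omega,\gamma)\in(-\infty,\infty]$ is continuous in $\gamma$, and some action has only finite losses. The game is perfectly mixable, and we scale $\lambda$ so that it is 1-mixable. This means that the compact *payoff set*

$$D:=\left\{u\in[0,\infty)^\Omega \mid \exists\gamma\,\forall\omega:\ u(\omega)\le e^{-\lambda(\omega,\gamma)}\right\}$$

is convex. We assume that $D$ is computable.

For a strictly positive distribution $p$ on $\Omega$, let $w_p$ be the unique maximizer of $\sum_\omega p(\omega)\ln u(\omega)$ over $u\in D$. It is strictly positive, continuous in $p$, and computable when $p$ is rational. Differentiating at $w_p$ in the direction of $u$ gives the familiar condition of log-optimality,

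$$\sum_\omega p(\omega)\frac{u(\omega)}{w_p(\omega)}\le1,\qquad u\in D. \tag{1}$$

Let $\Sigma$ be a finite signal space. On day $t$ the learner sees a signal $\sigma_t$, acts, and then sees the outcome $\omega_t$. We write $\omega^T$ for $\omega_1\ldots\omega_T$ and $\square$ for the empty string. A *capital process* is a nonnegative function $L(x|\tau)$ of strings $x\in\Omega^*$ and $\tau\in\Sigma^*$ of equal length such that $L(\square|\square)\le1$ and

$$\bigl(L(x\omega|\tau s)\bigr)_{\omega\in\Omega}\in L(x|\tau)\,D$$

for all $x$, $\tau$ and $s\in\Sigma$. Since $D$ is convex, mixtures of capital processes are capital processes. We say *enumerable* for "semicomputable from below".

By Lemma 6 of [13], there is an enumerable capital process $W(x|\tau)$ that is largest to within a constant factor. Predictive complexity is $-\ln W$. We write $W(x)$ for the corresponding process without signals.

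In the log-loss game $D=\{u\ge0\mid\sum_\omega u(\omega)\le1\}$. Its capital processes are called *on-line semimeasures*, and we write $M$ in place of $W$. For infinite sequences $\omega$ and $\sigma$, the predictive information ([13], equation (17)) in our game and in the log-loss game is

$$I_T:=\ln\frac{W(\omega^T|\sigma^T)}{W(\omega^T)},\qquad I_T^{\log}:=\ln\frac{M(\omega^T|\sigma^T)}{M(\omega^T)}.$$

We call $I_T$ the *value* of the signals and $I_T^{\log}$ their *information*. Both are bounded below by a constant.

A routine mixture argument (Subsection 7.1) bounds the value by the usual algorithmic mutual information. Let $K$ be prefix complexity, in bits.

**Lemma 1** *Always $I_T\le\bigl(K(\sigma^T)-K(\sigma^T|\omega^T)\bigr)\ln2+O(\ln T)$.*

By symmetry of information [9], this bound is the benefit to a forecaster who receives all the signals in advance. It can be large even when each signal merely repeats the previous outcome. The analog of the bound of [11] would be $I_T\le I_T^{\log}+o(T)$.

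## 3 GENERAL GAMES

Call a game *logarithmic with exponent* $\alpha\ge0$ if it has the same payoff set as a game with

$$\lambda(\omega,\gamma)=-\alpha\ln\gamma[\omega]-b_\omega,$$

where $\gamma$ ranges over the distributions on $\Omega$ and the $b_\omega$ are constants. For $\alpha=0$ the loss does not depend on the action.

**Theorem 1** *In a logarithmic game with exponent $\alpha$, always $I_T=\alpha I_T^{\log}+O(1)$. In every other game there exist $\omega\in\Omega^\infty$ and $\sigma\in\{0,1\}^\infty$ such that*

$$\sup_T I_T^{\log}<\infty,\qquad\liminf_{T\to\infty}\frac{I_T}{T}>0. \tag{2}$$

So in a non-logarithmic game there is no bound of the form $I_T/T\le\phi(I_T^{\log}/T)+o(1)$ with $\phi$ continuous and $\phi(0)=0$.

The proof (Subsection 7.4) rests on two lemmas. The first, proven in Subsection 7.2, is a two-day form of the classical fact that only the logarithmic scoring rule is local (see Savage [12]).

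**Lemma 2** *If the game is not logarithmic, there are outcomes $a,b$ and strictly positive rational distributions $p_0,p_0',p_1,p_1'$ such that*

$$p_0(a)p_0'(b)=p_1(a)p_1'(b),\qquad w_{p_0}(a)w_{p_0'}(b)\ne w_{p_1}(a)w_{p_1'}(b).$$

We thus have two forecasts for a two-day block that give the block $ab$ the same probability but lead to different payoffs on it. The signal will say which forecast to use. On the blocks equal to $ab$ it will be a coin toss. The informed investor then earns the geometric mean of the two payoffs, and we will hold the uninformed investor to their harmonic mean.

The second lemma builds the sequence, in the generality needed for Section 4. Fix a set $A\subseteq\Omega^d$ of *blocks* and an integer $k\ge2$, and put $\Xi:=\{0,1\}^{k-1}$. A *ladder* is a family of rational-valued measures $\nu_s$ on $A$, indexed by the binary strings $s$ of length $0,\ldots,k-1$, such that:

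- the total mass of $\nu_s$ is a number $\mu_{|s|}>0$ that depends only on $|s|$, and $\mu_0+\cdots+\mu_{k-1}=1$;
- $\nu_s$ and $\nu_{s'}$ have disjoint supports whenever $s$ is a proper prefix of $s'$.

Each $\xi\in\Xi$ determines a probability distribution $p^\xi:=\sum_s\nu_s$, where the sum is over the prefixes $s$ of $\xi$, including $\square$ and $\xi$.

**Lemma 3** *For every ladder there are blocks $z_1,z_2,\ldots$ and strings $s_1,s_2,\ldots$, with $\nu_{s_r}(z_r)>0$ for all $r$, that have the following properties. Let $\omega:=z_1z_2\ldots$, and let $\xi_1,\xi_2,\ldots$ be independent, with $\xi_r$ uniform among the extensions of $s_r$ in $\Xi$.*

1. *For each $j$, the indices $r$ with $|s_r|=j$ have limiting frequency $\mu_j$.*

2. *If each signal in block $r$ is a fixed function of $\xi_r$ and the earlier outcomes of that block, then $\sup_TI_T^{\log}<\infty$ almost surely.*

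3. *If computable numbers $v^\xi(z)\ge0$ satisfy*

$$\sum_{z\in A}p^\xi(z)\,v^\xi(z)\,W(xz)\le W(x) \tag{3}$$

*for all $x$ and $\xi$, then*

$$W(z_1\ldots z_n)\prod_{r=1}^n\mathbb{E}\,v^{\xi_r}(z_r)=O(1). \tag{4}$$

The proof is in Subsection 7.3. Like the constructions in [10] and [3], it enumerates a tree in response to a universal semimeasure and follows a branch on which that semimeasure stays small. The additional idea is to leave part of each signal undecided and to control only the average over the undecided part.

## 4 COVER'S AND THE LONG-SHORT GAMES

A *finite market* in Cover's game is a finite set $\Omega$ of at least two nonzero rational vectors in $[0,\infty)^N$. The actions are the portfolios $\gamma$ in the simplex, and $\lambda(\omega,\gamma)=-\ln(\gamma\cdot\omega)$. A stock is *dominant* if no stock does better in any outcome. The market is a *pure horse race* if two conditions hold: for each $\omega\in\Omega$ some stock pays $c_\omega>0$ at $\omega$ and nothing at the other outcomes, and every stock $n$ satisfies $\sum_\omega\omega[n]/c_\omega\le1$.

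In the long-short game of [13] the actions satisfy $\|\gamma\|_1\le a$, and $\lambda(\omega,\gamma)=-\ln(1+\gamma\cdot\omega)$. We take $a$ rational and $\Omega$ a finite set of at least two rational vectors with $\|\omega\|_\infty<1/a$.

**Corollary 1** *In a finite market of Cover's game, sequences satisfying (2) exist if and only if there is no dominant stock and the market is not a pure horse race. In the long-short game they exist if and only if no single position is optimal for all outcomes.*

Indeed, in both games $D$ is a polytope. It consists of the nonnegative vectors lying below the convex hull of the payoff vectors $\omega\mapsto\omega[n]$ or $\omega\mapsto1\pm a\omega[n]$, respectively. A logarithmic payoff set is a polytope only when $\alpha=0$ (a box) or $\alpha=1$ (a simplex). Every maximal vertex of $D$ is one of the payoff vectors, which gives the two exceptions in Cover's game. In the long-short game all payoffs are positive, so the simplex cannot occur.

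The rate supplied by Theorem 1 may be small. In Cover's game no signal is worth more than $T\ln N+O(1)$, because the uniform portfolio earns at least $1/N$ of the best stock's payoff every day. Signals with bounded information come arbitrarily close to this limit.

**Theorem 2** *For every $N\ge2$ and $\delta>0$ there are a finite market of $N$ stocks, a sequence $\omega$ of its outcomes, and signals $\sigma_t\in\{0,\ldots,N-1\}$ such that*

$$\sup_TI_T^{\log}<\infty,\qquad\liminf_{T\to\infty}\frac{I_T}{T}\ge\ln N-\delta.$$

(See Subsection 7.5.) For example, with two stocks a daily one-bit tip can nearly double the investor's relative wealth each day, while saving the forecaster only finitely many bits over the whole future.

## 5 INFALLIBLE SIGNALS

We call the signals *infallible* if $\sigma_t=f(\omega_t)$ for a fixed function $f:\Omega\to\Sigma$. An example is the name of the stock that will do best today. For such signals a weak form of the Barron–Cover principle survives.

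**Theorem 3** *In any game with $m$ outcomes, if the signals are infallible and $I_T^{\log}=o(\ln T)$, then*

$$I_T\le(\ln2+o(1))\,\frac{T\ln m}{\ln T}.$$

The next theorem shows that neither the order $T/\ln T$ nor the coefficient $\ln2$ can be improved in a bound valid for all $m$.

**Theorem 4** *For every $m\ge3$ there are a market with two stocks and $m$ outcomes, and a sequence $\omega$, for which the signals naming the better stock satisfy*

$$\sup_TI_T^{\log}<\infty,\qquad I_T\ge(\ln2-o(1))\,\frac{T\ln(m-1)}{\ln T}.$$

These theorems are proven in Subsections 7.6 and 7.7.

## 6 DISCUSSION

In our examples the informed investor follows a simple computable strategy. Unlimited computation matters for the uninformed forecaster, who postpones assigning probability to some blocks until a computation halts. He can afford to wait because the competing forecasts agree on the blocks already dealt with. The uninformed investor cannot copy him, because the optimal payoff on a block depends on how the remaining probability will be distributed. It would be interesting to know what happens under resource bounds. Bauwens and Marchenko [4] have shown that space bounds restore the additivity of on-line complexity.

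Some quantitative questions remain. We have not determined the best rate in (2) for a given market, nor how many outcomes Theorem 2 requires as $\delta\to0$. There is also a gap between $\ln m$ in Theorem 3 and $\ln(m-1)$ in Theorem 4.

## 7 PROOFS

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 7.1 PROOF OF LEMMA 1

Extend each $\tau\in\Sigma^*$ to an infinite sequence by repeating a fixed signal. Feeding this sequence to $W(\cdot|\cdot)$ gives an enumerable capital process without signals. Mixing these processes with weights $2^{-K(\tau)}$, we obtain, for $x\in\Omega^T$,

$$\sum_{\tau\in\Sigma^T}2^{-K(\tau)}W(x|\tau)\le CW(x).$$

Put $j:=\lceil\ln W(x)\rceil$, so that $|j|=O(T)$. Given $x$ and $j$, the summands divided by $Ce^j$ are enumerable and have sum at most 1. The conditional coding theorem [9] gives

$$2^{-K(\tau)}W(x|\tau)/W(x)\le C\,2^{-K(\tau|x,j)}.$$

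Removing $j$ from the condition costs $O(\ln T)$ bits.

### 7.2 PROOF OF LEMMA 2

Suppose there are no such outcomes and distributions. Rational solutions of $p_0(a)p_0'(b)=p_1(a)p_1'(b)$ are dense among the strictly positive real solutions. By continuity, $w_p(a)w_{p'}(b)$ therefore depends only on $a$, $b$ and $p(a)p'(b)$.

Fixing $p'$, we see that $w_p(a)=F_a(p(a))$ for a positive continuous function $F_a$. Moreover,

$$F_a(rs)F_b(t)=F_a(s)F_b(rt),\qquad r,s,t\in(0,1).$$

Hence $\chi(r):=F_a(rs)/F_a(s)$ depends on neither $a$ nor $s$. It is continuous and satisfies $\chi(rr')=\chi(r)\chi(r')$, so $\chi(r)=r^\alpha$ for some $\alpha$. Consequently

$$w_p(\omega)=e^{b_\omega}p(\omega)^\alpha \tag{5}$$

for some constants $b_\omega$. The optimality of $w_p$ gives $\alpha\sum_\omega p(\omega)\ln(p(\omega)/p'(\omega))\ge0$ for all $p'$, so $\alpha\ge0$.

The set $E:=\{g\in\mathbb{R}^\Omega\mid e^g\in D\}$ is closed, bounded above and closed downwards. It is convex because a geometric mean is at most the corresponding arithmetic mean. It is therefore determined by its support function at strictly positive $p$. By (5), this support function is that of the logarithmic game with parameters $\alpha$ and $b_\omega$. Since $D$ is the closure of $e^E$, our game is logarithmic.

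### 7.3 PROOF OF LEMMA 3

In this subsection, unless we say otherwise, on-line semimeasures have outcome space $A$ and signal space $\Xi$. Let $U^*$ be a largest enumerable one. For a *history* $h=(z_1,s_1,\ldots,z_n,s_n)$ put

$$P(h):=\prod_{r=1}^n\nu_{s_r}(z_r),\qquad F(h):=\mathbb{E}\,U^*(z^n|\xi^n),$$

where the $\xi_r$ are independent uniform extensions of the $s_r$. The function $F$ is enumerable, and

$$F(h,z,s)=\tfrac12F(h,z,s0)+\tfrac12F(h,z,s1)\quad\text{if }|s|<k-1, \tag{6}$$

$$\sum_{z\in A}F(h,z,s)\le F(h)\quad\text{if }|s|=k-1. \tag{7}$$

**The tree.** Let $A_s$ be the union of the supports of $\nu_{s'}$ over all prefixes $s'$ of $s$, including $s$. We enumerate a tree of histories, starting from the empty one. For each enumerated $h$ we run the following procedure, beginning with $s=\square$.

- Enumerate the children $(h,z,s)$ with $\nu_s(z)>0$.
- If $|s|<k-1$, search for $i\in\{0,1\}$ such that

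$$\sum_{z\in A_s}F(h,z,si)>(\mu_0+\cdots+\mu_{|s|})P(h). \tag{8}$$

- If such an $i$ is found, replace $s$ by $si$ and repeat.

The children of $h$ have distinct last blocks, and their values of $P$ sum to at most $P(h)$. A history in the tree is thus determined by its blocks. Regarded as a function of the blocks, and set to zero off the tree, $P$ is an enumerable semimeasure on $A^*$.

**The branch.** We claim that if $F(h)\le P(h)$, then some child of $h$ also satisfies $F\le P$. Suppose that $F>P$ at every child. We show by induction that each $s$ reached by the procedure satisfies

$$\sum_{z\in A_s}F(h,z,s)>(\mu_0+\cdots+\mu_{|s|})P(h). \tag{9}$$

For $s=\square$, sum the inequalities $F>P$ over the children enumerated first. If (9) holds and $|s|<k-1$, then (6) shows that the search succeeds. Adding to (8) the inequalities $F>P$ for the children $(h,z,si)$ gives (9) for $si$, because the support of $\nu_{si}$ is disjoint from $A_s$. So the procedure reaches a string of length $k-1$, where (9) contradicts (7). This proves the claim.

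Since $F\le1=P$ at the root, there is an infinite branch $(z_1,s_1,z_2,s_2,\ldots)$ along which $F\le P$. Let $P_n$ be the value of $P$ after $n$ blocks. Every enumerable on-line semimeasure $U$ is dominated by $U^*$, so

$$\mathbb{E}\,U(z^n|\xi^n)=O(P_n). \tag{10}$$

We apply (10) to several choices of $U$. Let $\Pi(z^n|\xi^n):=\prod_{r\le n}p^{\xi_r}(z_r)$. On our branch $\Pi=P_n$, whatever extensions $\xi_r$ are drawn.

**Property 1.** Fix $j$ and a rational $\beta>1$. Let $J_n$ count the $r\le n$ for which $z_r$ lies in the support of $\nu_s$, where $s$ is the prefix of $\xi_r$ of length $j$. Then

$$U:=\Pi\,\beta^{J_n}\bigl(1+(\beta-1)\mu_j\bigr)^{-n}$$

is an on-line semimeasure. On our branch $J_n$ is the number of $r\le n$ with $|s_r|=j$. So (10) gives $\limsup J_n/n\le(\beta-1)\mu_j/\ln\beta$. Letting $\beta\to1$, we get $\limsup J_n/n\le\mu_j$. This holds for every $j$, and both the frequencies and the $\mu_j$ sum to 1, so the frequencies converge to the $\mu_j$.

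**Property 2.** Let $U(z^n|\xi^n):=M(z_1\ldots z_n|\sigma^{nd})$, where the signals are obtained from the blocks and the $\xi_r$ by the given rule. Summing over the days of the last block, from the last day backwards, shows that $U$ is an on-line semimeasure.

For $i\ge1$, define $U_i:=4^i\Pi$ if $U>4^i\Pi$ at some prefix of the argument (possibly the whole argument), and $U_i:=U$ otherwise. This is an on-line semimeasure: up to and including the first crossing $U_i\le U$, with equality before it, and from then on $U_i$ is proportional to $\Pi$. It is enumerable uniformly in $i$, being the maximum of $\min(U,4^i\Pi)$ and of $4^i\Pi$ times the indicator of a crossing.

Applying (10) to $\sum_i2^{-i}U_i$, we find that the probability of a crossing by block $n$ is at most $C2^{-i}$, uniformly in $n$ and $i$. Hence, almost surely, $U(z^n|\xi^n)=O(P_n)$.

The semimeasure $P$ extends by summation to an enumerable semimeasure on $\Omega^*$, so $M(z_1\ldots z_n)\ge cP_n$. For $nd\le T\le(n+1)d$ we now have, almost surely,

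$$M(\omega^T|\sigma^T)=O(P_n),\qquad M(\omega^T)\ge cP_{n+1}.$$

The ratio $P_{n+1}/P_n$ takes finitely many positive values, so $I_T^{\log}$ is bounded.

**Property 3.** By (3),

$$U(z^n|\xi^n):=W(z_1\ldots z_n)\prod_{r\le n}p^{\xi_r}(z_r)v^{\xi_r}(z_r)$$

is an enumerable on-line semimeasure. By independence, its expectation on our branch is $P_n$ times the left-hand side of (4). It remains to apply (10).

### 7.4 PROOF OF THEOREM 1

Suppose the game is logarithmic. Then (5) holds, so $\alpha$ and the $b_\omega$ are computable. If $\alpha>0$, the map

$$L\mapsto\Bigl(L\,e^{-\sum_tb_{\omega_t}}\Bigr)^{1/\alpha}$$

is an order-preserving bijection between enumerable capital processes and enumerable on-line semimeasures, with or without signals. If $\alpha=0$, the largest capital process is $e^{\sum_tb_{\omega_t}}$. In both cases $I_T=\alpha I_T^{\log}+O(1)$.

Now suppose it is not logarithmic, and take the objects given by Lemma 2. Let $d=k=2$, $A=\Omega^2$ and $\mu_0:=p_0(a)p_0'(b)\in(0,1)$. Let $\nu_\square$ put mass $\mu_0$ on the block $ab$. For $i=0,1$, let $\nu_i$ be the restriction of $p_i\times p_i'$ to the other blocks. This is a ladder with $p^i=p_i\times p_i'$.

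Apply Lemma 3, with the signal $\xi_r$ on both days of block $r$. By Property 2, the information is bounded almost surely.

For a block $z=(z',z'')$ put $w^i(z):=w_{p_i}(z')w_{p_i'}(z'')$. The informed investor can choose these payoffs, so

$$W(\omega^{2n}|\sigma^{2n})\ge c\prod_{r\le n}w^{\xi_r}(z_r).$$

Two applications of (1) show that $v^i:=1/w^i$ satisfies (3). Hence (4) gives

$$I_{2n}\ge\sum_{r\le n}\left(\ln w^{\xi_r}(z_r)+\ln\mathbb{E}\frac1{w^{\xi_r}(z_r)}\right)-O(1).$$

If $|s_r|=1$, then $\xi_r$ is not random and the $r$th term vanishes. If $s_r=\square$, then $z_r=ab$ and $\xi_r$ is a fair coin. These terms are independent and identically distributed with mean

$$g:=\ln\frac{w^0(ab)+w^1(ab)}{2\sqrt{w^0(ab)\,w^1(ab)}}>0.$$

By Property 1 and the strong law of large numbers, $\liminf I_{2n}/n\ge\mu_0g$ almost surely.

The estimate extends to the days inside blocks. Since $D$ is bounded, a capital process grows by at most a constant factor during a block. We can therefore use the upper bound on $W(\cdot)$ from the previous block end and the lower bound on $W(\cdot|\cdot)$ from the next one. This changes the estimate by $O(1)$. So almost every realization of the signals satisfies (2).

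### 7.5 PROOF OF THEOREM 2

Fix a large $d$ and put $k:=N^{d-1}$. The market consists of the $N$ unit vectors and of flat outcomes $(c_u,\ldots,c_u)$, $u\in\Xi$, where the $c_u$ are distinct positive rationals. For $u\in\Xi$ and $0\le j<k$, the block $(u,j)$ consists of the flat outcome indexed by $u$, followed by $d-1$ unit vectors that spell $j$ in base $N$, least significant digit first.

Let $\nu_s$ spread mass $1/k$ uniformly over the blocks $(u,|s|)$ with $u$ extending $s$. This is a ladder. Write $\ell=\ell(u,\xi)$ for the length of the longest common prefix of $u$ and $\xi$. Then

$$p^\xi(u,j)=2^{\,j-k+1}/k\quad\text{for }j\le\ell,$$

and $p^\xi(u,j)=0$ for $j>\ell$.

Apply Lemma 3, and write $z_r=(u_r,j_r)$ and $\ell_r=\ell(u_r,\xi_r)$. The string $s_r$ is the prefix of $u_r$ of length $j_r$. So $\ell_r-j_r$ is the length of the initial run of successes in $k-1-j_r$ fair trials, and

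$$\mathbb{E}(\ell_r-j_r)\le1,\qquad\mathbb{E}\,2^{\ell_r-j_r}\ge(k-j_r)/2. \tag{11}$$

The signal is 0 on the flat day. On the other days of block $r$ the signals are the digits of $\ell_r$, least significant first. By Property 2, the information is bounded almost surely.

**The uninformed investor.** Put $v^\xi(u,j):=2^{\ell-j}/c_u$ for $j\le\ell$, and 0 otherwise. We have $\sum_jW(x(u,j))\le c_uW(x)$. The left-hand side of (3) therefore equals

$$\sum_up^\xi\bigl(u,\ell(u,\xi)\bigr)\sum_{j\le\ell(u,\xi)}\frac{W(x(u,j))}{c_u}\le W(x).$$

By (4) and (11),

$$W(\omega^{nd})\le C\prod_{r\le n}\frac{2c_{u_r}}{k-j_r}.$$

**The informed investor.** After the flat day she sets aside the fractions $2^{-i-1}$, $i=0,\ldots,k-1$, of her capital. With the $i$th fraction she bets on the successive digits of $(\ell_r-i)\bmod k$. She can do this because each digit is determined by the digits of $\ell_r$ received so far. The fraction with $i=\ell_r-j_r$ survives, so

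$$W(\omega^{nd}|\sigma^{nd})\ge c\prod_{r\le n}c_{u_r}2^{-(\ell_r-j_r)-1}.$$

By Property 1, each value of $j_r$ has frequency $1/k$. Using (11) and the strong law for independent bounded variables, we get, almost surely,

$$\liminf_{n\to\infty}\frac{I_{nd}}n\ge\frac{\ln k!}k-3\ln2\ge(d-1)\ln N-1-3\ln2.$$

The days inside blocks are treated as in Subsection 7.4. Dividing by $d$ and taking $d$ large completes the proof.

### 7.6 PROOF OF THEOREM 3

A partial computable function $g:\Omega^*\to\Sigma$ gives an enumerable capital process without signals: feed $W(\cdot|\cdot)$ the signals $g(\omega^{t-1})$, and use the value 0 if one of them is undefined. Mixing these processes, we see that if $g(\omega^{t-1})=\sigma_t$ for all $t\le T$, then

$$I_{T'}\le K(g)\ln2+O(1)\quad\text{for all }T'\le T. \tag{12}$$

We will construct such a $g$ for all large $T$ of the form $T_l=\lceil2^{\sqrt l}\rceil$. This suffices because $T_{l+1}/T_l\to1$.

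Fix a rational $\delta\in(0,1/7)$ and put

$$h:=\ln m,\qquad\epsilon:=T^{2\delta-1},\qquad\kappa:=2\delta\ln T,\qquad B:=\left\lfloor\frac{(1-7\delta)\ln T}h\right\rfloor.$$

**Atoms.** Present the enumeration of $M$ on $\Omega^T$ as a computable sequence of *atoms*. Atom $i$ adds a rational weight to one string in $\Omega^T$, and the weights added to $y$ sum to $M(y)$. The total weight is at most 1. Let $n_i(x)$ be the weight of those among the first $i$ atoms whose strings extend $x$. We will use the following fact repeatedly:

(∗) The atoms $i$ whose strings extend $x$ and for which $n_i(x)\le\theta$ have total weight at most $\theta$.

Let atom $i$ have string $y$. Put $\varphi_t:=-\ln n_i(y^t)$, which is nondecreasing in $t$.

- Day $t$ is *contested* for atom $i$ if $\sum_{a\in\Omega:\,f(a)\ne f(y_t)}n_i(y^{t-1}a)\ge\epsilon\,n_i(y^{t-1})$.
- A pair $0\le t<t'\le\min(t+B,T)$ is *steep* for atom $i$ if $\varphi_{t'}-\varphi_t>h(t'-t)+\kappa$.

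The atom is *bad* if it has at least $T^{1-\delta}$ contested days or at least $T^{1-\delta}$ steep pairs. This is decidable, since all the tests reduce to comparisons of algebraic numbers.

**Bad atoms carry information.** Let $\pi:\Omega^{<T}\to\Sigma$ be any function. Say that a string $y$ *obeys* $\pi$ if $f(y_t)=\pi(y^{t-1})$ for all $t\le|y|$. For $x\in\Omega^{<T}$ obeying $\pi$, let $o(x)$ be the total weight of the atoms that extend $x$ and disobey $\pi$ on the next day. These sets of atoms are disjoint, so $\sum_xo(x)\le1$.

If an obeying atom $i$ extends $x$ and the next day is contested for it, then $n_i(x)\le o(x)/\epsilon$. By (∗), the sum over obeying atoms of the weight times the number of contested days is at most $1/\epsilon$. So the obeying atoms with at least $T^{1-\delta}$ contested days weigh at most $T^{-\delta}$.

Next fix $t<t'$, a string $x$ of length $t$, and an extension $x'$ of length $t'$. By (∗), the atoms extending $x'$ for which this pair is steep weigh at most $n_\infty(x)m^{-(t'-t)}e^{-\kappa}$. The sum over $x$ and $x'$ is at most $e^{-\kappa}=T^{-2\delta}$. There are at most $TB$ pairs, so the atoms with at least $T^{1-\delta}$ steep pairs weigh at most $BT^{-\delta}$.

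Let $\beta_T(y)$ be the weight of the bad atoms at $y$. For $y\in\Omega^T$ define

$$U_T(y|f(y)):=T^\delta\beta_T(y)/(B+1),$$

where $f$ is applied letterwise. Set $U_T:=0$ at all other arguments of length at least $T$. For shorter arguments define, backwards,

$$U_T(x|\tau):=\max_s\sum_aU_T(xa|\tau s).$$

The maximizing signals form a function $\pi$ as above, so our two estimates give $U_T(\square|\square)\le1$. Thus $U_T$ is an on-line semimeasure, enumerable uniformly in $T$. Mixing the $U_{T_l}$ with weights $1/(l(l+1))$ and using $l=O(\ln^2T)$, we obtain

$$M(y|f(y))\ge T^{\delta-o(1)}\beta_T(y).$$

Take $y:=\omega^T$. By assumption $M(y|f(y))\le T^{o(1)}M(y)$, so $\beta_T(y)<M(y)/2$ for large $T$. By (∗), there is an atom $i$ at $y$ that is not bad and has $n_i(y)>M(y)/2\ge cm^{-T}$. Fix this atom. Its profile satisfies $0\le\varphi_t=O(T)$.

**Predicting the signals.** We describe $\varphi$ approximately, by the method that Kolmogorov and Tikhomirov [8] used for Lipschitz functions. Cut the days into segments $(t_0,t_0+B]$. Call a segment *exceptional* if it is incomplete, contains a contested day, or has a steep pair in $[t_0,t_0+B]$. There are at most $2T^{1-\delta}+1$ exceptional segments.

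Put $H:=hB+\kappa$, and call $\lfloor\varphi_t/H\rfloor$ the *level* at time $t$. The program for $g$ contains $T$ and the initial level. For each exceptional segment it contains the position, the signals and the final level, which take $O(\ln T)$ bits. Over any other segment the level increases by 0 or 1, and the program contains one bit saying which. Therefore

$$K(g)\le T/B+O(T^{1-\delta}\ln T). \tag{13}$$

It remains to recover the signals in a non-exceptional segment. Let $j$ be its initial level. Define

$$\psi_t:=\begin{cases}(j+1)H&\text{if the level does not change,}\\(j+1)H+h(t-t_0)+\kappa&\text{if it increases.}\end{cases}$$

For large $T$, every day $t$ of the segment satisfies

$$\varphi_t<\psi_t\le\varphi_{t-1}+h(B+1)+2\kappa\le\varphi_{t-1}+\ln(1/\epsilon). \tag{14}$$

In the first case this holds because $\varphi$ stays in $[jH,(j+1)H)$. In the second case $\varphi_{t_0}<(j+1)H\le\varphi_{t_0+B}$, and the absence of steep pairs gives

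$$\varphi_t\le\varphi_{t_0}+h(t-t_0)+\kappa,\qquad\varphi_{t-1}\ge\varphi_{t_0+B}-h(t_0+B-t+1)-\kappa.$$

The last inequality in (14) follows from the choice of $B$.

On input $x=\omega^{t-1}$, the program runs through the atoms $i'=1,2,\ldots$ until, for some signal $s$,

$$\sum_{a:f(a)=s}n_{i'}(xa)>e^{-\psi_t},$$

and outputs that $s$. At $i'=i$ the sum for $s=\sigma_t$ is at least $e^{-\varphi_t}>e^{-\psi_t}$. Since day $t$ is not contested, the sum for every other $s$ is then still below $\epsilon e^{-\varphi_{t-1}}\le e^{-\psi_t}$. So the output is $\sigma_t$. The theorem follows from (12) and (13) on letting $\delta\to0$.

### 7.7 PROOF OF THEOREM 4

Put $b:=m-1\ge2$ and take

$$\Omega:=\{(1,0),(2,0),\ldots,(b,0),(0,1)\}.$$

The signal $f$ is 0 on the first $b$ outcomes and 1 on the last. Define the enumerable functions

$$Q(x):=\frac{W(x)}{\prod_t\|x_t\|_\infty},\qquad R(x):=M(x|f(x)).$$

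Both are nonincreasing along branches, and

$$Q(x(1,0))+Q(x(0,1))\le Q(x),\qquad\sum_{j=1}^bR(x(j,0))\le R(x). \tag{15}$$

The informed investor can always hold the better stock, so $I_T\ge-\ln Q(\omega^T)-O(1)$.

We use a device from Bauwens's proof of Proposition 5 in [3]: one continuation is tried with a small mass, and the other afterwards with a much larger mass. Here the ratio of the masses grows, so that the total waste is bounded, and runs of uneventful days absorb the difference in scale.

Let $G_r:=r\lceil\log_2(r+1)\rceil^2$, and let $L_r$ be the least integer with $b^{L_r}\ge3(1+G_{r+1})$. Round $r=1,2,\ldots$ consists of one *decision day* followed by $L_r$ *plain days*. Let $r(x)$ be the number of decision days in $x$, and put

$$\rho(x):=\prod_{r\le r(x)}(1+3/G_r).$$

The function $\rho$ is bounded. Since $L_r\sim\ln r/\ln b$, we have $r(x)\sim T\ln b/\ln T$ for strings of length $T$.

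**The construction.** We *open* certain strings $x$, each with a rational *quota* $q(x)>0$. The current *mass* $P(x)$ of an opened string is the larger of $q(x)$ and the total mass of its children. Unopened strings have mass 0. We enumerate $Q$ and $R$, and *close* an opened string $x$ as soon as we see that

$$\text{(Q)}\quad Q(x)>2^{-r(x)}\qquad\text{or}\qquad\text{(R)}\quad R(x)>\rho(x)P(x),$$

recording one of these as the reason. Closing $x$ stops all activity at $x$ and its extensions, so its mass no longer changes.

The root is opened with quota 1 and is never closed. An opened string $x$ acts as follows.

- If the next day is plain, it opens the children $x(1,0),\ldots,x(b,0)$ one at a time, each with quota $q(x)/b$. It proceeds to the next child only when the previous one has been closed by (R) and the children's total mass is still below $q(x)$.
- If the next day is the $r$th decision day, it opens $x(1,0)$ with quota $q(x)$. If that child is closed by (Q), it opens $x(0,1)$ with quota $G_rq(x)$.

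These actions are dovetailed with the enumerations, so that finitely many strings have been opened at each moment.

**The masses are bounded.** We claim that $P(x)\le3q(x)$ at all times if $x$ ends with a decision day, say the $r$th. We use backward induction on the finite tree opened so far. A string that precedes the next decision day has mass at most $3(1+G_{r+1})$ times its quota. A string that precedes a plain day has mass at most its quota plus the mass of its latest child. Hence

$$P(x)\le q(x)\left(1+b^{-1}+b^{-2}+\cdots\right)+3(1+G_{r+1})b^{-L_r}q(x)\le3q(x).$$

In particular, the mass of the root is bounded. The limiting $P$ is therefore a constant multiple of an enumerable semimeasure, and $P\le CM$.

**The branch.** Suppose $x$ is opened and neither $x$ nor any of its prefixes is ever closed. We show that some opened child of $x$ is never closed. Otherwise $P(x)$ is eventually constant, and it is enough to check that $x$ satisfies (Q) or (R), since $x$ would then be closed.

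Let the next day be plain. If a child is closed by (Q), then $x$ satisfies (Q). If not, all opened children are closed by (R). Their total mass is at least $q(x)$, either by the stopping rule or because all $b$ of them were opened. This total therefore equals $P(x)$, and (15) gives (R).

Let the next day be the $r$th decision day. If the first child is closed by (R), its mass equals $P(x)$, and $x$ satisfies (R). If both children are closed by (Q), then (15) gives (Q). In the remaining case the second child is closed by (R) with some mass $S\ge G_rq(x)$. Then

$$P(x)\le3q(x)+S\le(1+3/G_r)S,$$

so that $R(x)>\rho(x)(1+3/G_r)S\ge\rho(x)P(x)$.

Starting from the root, we obtain an infinite sequence $\omega$ all of whose prefixes are opened and never closed. Along it $R\le\rho P\le CM$, so $I_T^{\log}$ is bounded. Also $Q(\omega^T)\le2^{-r(\omega^T)}$, so

$$I_T\ge r(\omega^T)\ln2-O(1)=(\ln2-o(1))\frac{T\ln(m-1)}{\ln T}.$$
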